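# Nonparametric Censored and Truncated Regression with Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latent outcome $Y^*=M+\varepsilon$ is censored or truncated at zero. The unobserved component $M$ may depend on the regressors $X$ in any way. The error $\varepsilon$ is independent of $(X,M)$, and its distribution is unknown. We show that the latent regression function is identified up to a constant, for every distribution of $(X,M)$ with $M$ bounded, if and only if the upper tail of $\varepsilon$ is not mean periodic. Normal, logistic and Student errors qualify, and Laplace errors do not. The regressors may be discrete and need no large support. When the upper tail is $\exp(-\Theta(y^p))$ with $p>1$, or $\Theta(y^{-\alpha})$, linear programming estimators attain the uncensored rates up to a factor $n^{C/\log\log n}$. This holds for weighted averages and, given a design density bounded above and below, for Hölder regression functions. With normal errors a factor of this form is unavoidable, even if the error distribution is known.

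JEL Codes: C14, C24, C13

Keywords: Censored Regression, Truncated Regression, Tobit, Random Coefficients, Heteroscedasticity, Minimax Rate

## 1 Introduction

Let $Y^*=M+\varepsilon$ be a latent outcome, and suppose we observe a $d$ vector of regressors $X$ together with $Y=\max(0,Y^*)$. The error $\varepsilon$ is independent of $(X,M)$ and has unknown distribution $F$. The component $M$ is also unobserved, and its distribution given $X$ is unknown. For example, $M$ could equal $g(X,V)$, with $g$ an unknown function and $V$ an unobserved vector of any dimension. We want the latent regression function $E(Y^*|X=x)$, up to an additive constant.

Lewbel and Linton (2000, 2002) solved this problem when $M$ is a function of $X$ alone. In that case a change in $X$ shifts the whole latent distribution rigidly. If $Y$ is purchases and $X$ is price, households that differ in their response to price will generally violate this restriction. So will the omission of a regressor that interacts with price. Without censoring, neither prevents estimation of the conditional mean. With censoring, the conditional mean depends on the responses of households whose latent demand is never seen.

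This paper shows that the conditional mean can still be recovered. There are three main results.

First, for bounded $M$ we find exactly which error distributions guarantee identification. Among errors that are unbounded above, only certain tails of exponential order can fail. A single binary regressor suffices, and censoring may be heavy at every value of $X$. The same holds under truncation, where the distribution of $X$ in the untruncated population is identified as well.

Second, we give estimators computed by linear programming. Suppose $\Pr(\varepsilon>y)$ is $\exp(-\Theta(y^p))$ with $p>1$, or is of order $y^{-\alpha}$. Then they converge at the uncensored rates, up to a factor $n^{C/\log\log n}=n^{o(1)}$. The distribution $F$ need not be smooth or even continuous, and $M$ may be unbounded if its tails are sufficiently light.

Third, with normal errors no estimator avoids a factor of this form, even one that knows $F$.

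Earlier work relaxes the location model in other ways. Chen, Dahl and Khan (2005) and Chen, Lu, Zhou and Zhou (2018) study censored and truncated location-scale models, in which the shape of the latent distribution does not vary with $X$. Chen (2010) develops the truncated location model further. Quantile methods, following Powell (1986), allow general heterogeneity but recover only uncensored quantiles. Altonji, Ichimura and Otsu (2012) allow a fully nonseparable model and identify the average derivative among the uncensored. We know of no earlier result that identifies the latent mean with both $F$ and the shape of the heterogeneity unknown.

## 2 The Censored Regression Function

**Assumption A1.** *$Y^*=M+\varepsilon$, where $\varepsilon$ has distribution $F$ and is independent of $(X,M)$. Also $E|M|<\infty$ and $\Pr(Y^*>0)>0$.*

A *structure* is a distribution of $(X,M,\varepsilon)$ satisfying A1. The object of interest is
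$$m(x)=E(M|X=x)-E(M),$$
which equals $E(Y^*|X=x)-E(Y^*)$ whenever $\varepsilon$ has a mean.

All measures below are finite. For a signed measure $\nu$ on the line, $\|\nu\|$ is its total variation, and
$$\nu_j=\int u^j\,d\nu(u),\qquad L_\nu(z)=\int e^{zu}\,d\nu(u),\qquad G*\nu(y)=\int G(y-u)\,d\nu(u).$$
We write $\delta_u$ for the unit mass at $u$, and $|G|_b=\sup_{y\ge b}|G(y)|$.

Let $\psi(t)=\min[1,\max(0,t)]$. For an integrable weight $w(X)$ define
$$S(y)=E\psi(\varepsilon-y),\qquad U_w(A)=E[w(X)I(M\in A)],$$
$$H_w(y)=E[w(X)\psi(Y-y)],\quad y\ge0.$$
Write $U$ and $H$ when $w=1$. The functions $H_w$ are observable. The function $S$ is the survival function of $\varepsilon$ minus an independent uniform variable on $[0,1]$. It is Lipschitz with constant one, and $\Pr(\varepsilon>y+1)\le S(y)\le\Pr(\varepsilon>y)$.

**Theorem 1** *Let A1 hold, and let $\mu$ and $\mu_w$ be signed measures on $[-b,b]$. Then for $y\ge b$,*
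$$H_w*\mu(y)-H*\mu_w(y)=S*\nu(y),\qquad\text{where }\nu=U_w*\mu-U*\mu_w. \tag{1}$$
*If $|M|\le b$, the left side vanishes at $(\mu,\mu_w)=(U,U_w)$.*

PROOF. For $y\ge0$ we have $\psi(Y-y)=\psi(Y^*-y)$, so independence gives $H_w(y)=S*U_w(y)$. For $y\ge b$, the left side of (1) uses $H_w$ and $H$ only at nonnegative arguments. Both claims follow because convolution is associative and commutative. ■

Equation (1) gives a linear restriction on $(U,U_w)$ that involves neither $F$ nor any censored outcome. Its force depends on whether $S*\nu$ can vanish on a half line when $\nu\ne0$.

**Definition.** $F$ is *exceptional* if $F*\nu$ vanishes on some half line $(y_0,\infty)$ for some nonzero signed measure $\nu$ with compact support.

This says that the upper tail of $F$ is mean periodic, a one-sided version of the notion in Schwartz (1947). Note that
$$S*\nu=0\text{ on }[b,\infty)\quad\Longrightarrow\quad F*\nu=0\text{ on }(b,\infty). \tag{2}$$
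To see this, let $G(y)=(F*\nu)(y,\infty)$, so that $S*\nu(y)=\int_y^{y+1}G$. If this integral vanishes for $y\ge b$, right continuity gives $G(y)=G(y+1)$ there. Since $G$ tends to zero at infinity, it vanishes on $[b,\infty)$.

**Theorem 2** *Let A1 hold with $M$ bounded.*

*(a) Suppose $F$ is not exceptional. Let another structure have bounded $\widetilde M$ and any error distribution, and generate the same distribution of the data. Then it has the same $m$, almost everywhere. For every $j$, it also has the same difference between the $j$th cumulant of $M$ given $X=x$ and the $j$th cumulant of $M$.*

*(b) Suppose $F$ is exceptional. Then there are two structures with error distribution $F$, binary $X$ and bounded $M$ that generate the same distribution of the data and have different $m$.*

*(c) Suppose $|M|\le b$ and the support of $F$ has a finite upper endpoint $\lambda>3b$. Then the conclusion of (a) holds among structures with $|\widetilde M|\le b$.*

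PROOF. (a) Let $b$ bound both $|M|$ and $|\widetilde M|$, and let $w$ be bounded. Theorem 1 for the second structure shows that the left side of (1) vanishes at $(\widetilde U,\widetilde U_w)$. Theorem 1 for the first structure and (2) then show that $F*\nu=0$ on $(b,\infty)$, where $\nu=U_w*\widetilde U-U*\widetilde U_w$. Hence $\nu=0$. Taking transforms,
$$\frac{E[w(X)e^{sM}]}{Ee^{sM}}=\frac{E[w(\widetilde X)e^{s\widetilde M}]}{Ee^{s\widetilde M}}\qquad\text{for all real }s\text{ and bounded }w. \tag{3}$$
At $s=0$ this says that $X$ and $\widetilde X$ have the same distribution. Therefore, for almost every $x$, the two structures share $\log E(e^{sM}|X=x)-\log Ee^{sM}$ at all rational $s$, and by continuity at all $s$. Differentiate at zero.

(b) Take $\nu$ as in the definition. If $\nu_0=0$, replace $\nu$ by the measure with density $u\mapsto\nu(u,\infty)$. This measure has compact support and transform $L_\nu(z)/z$, and its convolution with $F$ vanishes on the same half line. After finitely many such steps, $\nu_0\ne0$. Convolving with $\delta_1-\delta_0$ then gives a measure with $\nu_0=0$ and $\nu_1\ne0$.

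After scaling and translating, $\nu=Q-Q'$ for compactly supported probability measures $Q$ and $Q'$, and $F*Q=F*Q'$ on $(0,\infty)$. Given $X=1$, let $M$ have distribution $Q$ in one structure and $Q'$ in the other. Given $X=0$, let $M$ equal the same large constant in both. The data have the same distribution, but $m(1)-m(0)$ differs by $\nu_1$.

(c) The measure $\nu$ in (a) is supported in $[-2b,2b]$. Suppose it is nonzero. Apply Titchmarsh's theorem (F4 in the Appendix) to $\nu$ and the restriction of $F$ to $[-b,\infty)$. The support of their convolution reaches at least $\lambda-2b>b$. On $(b,\infty)$ this convolution equals $F*\nu=0$, a contradiction. So $\nu=0$, and (3) follows. ■

The additive constant is generally not identified, because moving mass of $F$ within $(-\infty,-b)$ changes nothing observable. Given $m$, it is identified if some set of regressor values with positive probability is never censored.

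### 2.1 Weighted Averages and Treatment Effects

For a weight $w$, define
$$a(w)=Ew(X),\qquad\theta(w)=E[w(X)m(X)]=\operatorname{cov}[w(X),M].$$
These quantities determine the least squares slopes that complete data would give. If $X$ includes instruments, they also determine the instrumental variables slopes.

In a randomized experiment with potential outcomes $M(0)+\varepsilon$ and $M(1)+\varepsilon$, the average treatment effect is $m(1)-m(0)$. For nonexceptional $F$, Theorem 2 identifies it for any bounded pair $(M(0),M(1))$ independent of $\varepsilon$. This average includes individuals who would be censored under both treatments.

### 2.2 The Error Distribution

Laplace and exponential errors are exceptional, since $\delta_0-e^{-c}\delta_1$ annihilates a tail density proportional to $e^{-cy}$. The next theorem shows that every unbounded exception has a tail of exponential order. Let $F_+$ be the restriction of $F$ to $[0,\infty)$, and let $s_0=\sup\{s\ge0:Ee^{s\varepsilon}<\infty\}$.

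**Theorem 3** *Suppose $F$ is exceptional and unbounded above. Then $0<s_0<\infty$. Moreover, $L_{F_+}$ extends to a meromorphic function on the plane, and its positive real poles $s_j$ satisfy $\sum_j1/s_j<\infty$.*

PROOF. We use facts F1–F3 in the Appendix. Take $\nu$ as in the definition, with support in $[-c,c]$. The measure $\chi=F_+*\nu$ vanishes below $-c$ and agrees with $F*\nu$ above $c$, so it has compact support. Hence $L_{F_+}=L_\chi/L_\nu$ is a ratio of entire functions.

If $s_0$ is finite, it is a singular point by F1, and so a pole. It cannot be zero, because $L_{F_+}\le1$ on the negative axis.

Suppose $s_0=\infty$. For all $s,t\ge0$ we have $L_{F_+}(s)\ge e^{ts}F[t,\infty)$, where $F[t,\infty)>0$. Since $L_\chi$ grows at most exponentially, $e^{tz}L_\nu(z)$ is bounded on the positive axis for every $t$. It has exponential type and is bounded by $\|\nu\|$ on the imaginary axis. By F2 it is bounded in the right half plane, and then by $\|\nu\|$. Letting $t\to\infty$ gives $\nu=0$, a contradiction.

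Finally, each pole is a zero of $e^{-cz}L_\nu(z)$, which is bounded in the right half plane. Since $s_j\ge s_0>0$, F3 gives the last claim. ■

Normal and Poisson errors have $s_0=\infty$. Student, Pareto and lognormal errors have $s_0=0$. None of these is exceptional. Nor is the logistic distribution: its density is $\sum_{j\ge1}(-1)^{j-1}je^{-jy}$ for $y>0$, which puts a pole at every positive integer.

### 2.3 Comparison With Alternative Estimators

Lewbel and Linton recover the derivatives of $m$ by dividing those of $E(Y|X=x)$ by $\Pr(Y>0|X=x)$. When $M=g(X,V)$ with $V$ independent of $X$, this ratio becomes the average derivative among the uncensored, the parameter of Altonji, Ichimura and Otsu (2012). Theorem 1 keeps their idea of eliminating $F$ through relations between truncated moments, but replaces a shift by a convolution.

Convolving each of two outputs with the other's unknown kernel is the cross-relation method of blind channel identification (Xu, Liu, Tong and Kailath 1995). Gassiat, Le Corff and Lehéricy (2022) separate a light-tailed signal from unknown noise, using fully observed multivariate data. Here there is one outcome per individual, seen on a half line.

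When $F$ is known to be normal, recovering the distribution of $M$ is a truncated mixture problem; see Tai and Aragam (2023) and Chen, Guan, van Zwet and Ignatiadis (2025). Daskalakis, Kontonis, Tzamos and Zampetakis (2021) extrapolate truncated densities under smoothness assumptions. Our results do not rest on continuing a density into the censored region. The lower tail of $F$ is arbitrary and is never recovered.

## 3 Nonparametric Truncated Regression

Now let $(X,Y)$ be drawn from the distribution of $(X,Y^*)$ given $Y^*>0$. Nothing is recorded about the remaining individuals, including their number. The quantities $m$, $a$, $\theta$ and $U_w$ still refer to the untruncated population, while $H_w$ is computed from the distribution of the data. Put $\pi=\Pr(Y^*>0)$ under truncation and $\pi=1$ under censoring.

**Theorem 4** *Under truncation, Theorem 1 holds with $\pi^{-1}S*\nu$ on the right side of (1), and Theorem 2 holds as stated. In cases (a) and (c), the distribution of $X$ in the untruncated population is also identified.*

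PROOF. We now have $H_w=\pi^{-1}S*U_w$ on $[0,\infty)$, with the same $\pi$ for every $w$. This proves the first claim. The proofs of (a) and (c) use only the vanishing of (1), so they give (3), even though $\pi$ may differ between the two structures. Setting $s=0$ in (3) identifies the distribution of $X$. The two structures in (b) generate the same truncated data. ■

From here on, every statement covers both sampling schemes.

## 4 Estimation

### 4.1 Weighted Averages

Given independent, identically distributed observations $(X_i,Y_i)$, $i=1,\ldots,n$, let
$$\widehat H_w(y)=\frac1n\sum_{i=1}^nw(X_i)\psi(Y_i-y).$$
Choose a range $b>0$ and form the grid $\{jb/n:j=-n,\ldots,n\}$. Over probability measures $\mu$ and signed measures $\mu_w$ on this grid, minimize
$$\big|\widehat H_w*\mu-\widehat H*\mu_w\big|_b+n^{-1/2}\|\mu_w\|. \tag{4}$$
The function inside the supremum is piecewise linear with known knots, and is zero for large $y$. So (4) is a linear program with $O(n)$ variables and $O(n^2)$ constraints. From any measurable choice of minimizer, set
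$$\widehat a(w)=\widehat\mu_w(\mathbb R),\qquad\widehat\theta(w)=\int u\,d\widehat\mu_w-\widehat a(w)\int u\,d\widehat\mu. \tag{5}$$
The only tuning parameter is $b$.

### 4.2 The Regression Function

Suppose $X\in[0,1]^d$ and $m$ has smoothness $\beta>0$. Divide the unit cube into cubes $J$ of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$, with lower corners $x_J$. Let $z_J(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_J)/h$, multiplied by $I(x\in J)$. Applying (5) to each entry, define
$$\widehat m(x)=z_J(x)'\,[\widehat a(z_Jz_J')]^{-1}\,\widehat\theta(z_J),\qquad x\in J, \tag{6}$$
with value zero if the matrix is singular. This is piecewise polynomial least squares, with the complete data moments replaced by their estimates.

## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption A2.**

(a) For some positive $c_1,c_2$ and all large $y$, one of the following holds:

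- *Light tail:* $c_1y^p\le-\log\Pr(\varepsilon>y)\le c_2y^p$, where $p>1$.
- *Heavy tail:* $c_1y^{-\alpha}\le\Pr(\varepsilon>y)\le c_2y^{-\alpha}$, where $\alpha>0$.

(b) The range $b=b_n$ satisfies $E[\max(0,|M|-b)^2]=O(1/n)$ and $1\le b\le(\log n)^\gamma$ for large $n$. Here $\gamma>0$, and $\gamma<1/p$ in the light tail case.

**Assumption A3.** In the untruncated population, $X$ has a density on $[0,1]^d$ that is bounded and bounded away from zero. The function $m$ lies in a Hölder ball of order $\beta$.

REMARK. If $M$ is bounded, $b=\log\log n$ satisfies A2(b), with no knowledge of the bound or of the tail of $F$. If $E\exp(c|M|^q)<\infty$ for some $c,q>0$, then $b=(\log n)^\gamma$ works when $\gamma>1/q$. This permits any $q>p$ in the light tail case and any $q>0$ in the heavy tail case.

### 5.2 Rates of Convergence

Define $\ell_n=n^{1/\log\log n}$ and the modulus
$$\omega(b,\eta)=\sup\big\{|\nu_0|+|\nu_1|:\ \operatorname{supp}\nu\subset[-2b,2b],\ \|\nu\|\le1,\ |S*\nu|_b\le\eta\big\}.$$

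**Theorem 5** *Let A1 hold, and let $Ew^2(X)<\infty$.*

*(a) If $b$ is fixed and $|M|\le b$, then for every $F$,*
$$|\widehat a(w)-a(w)|+|\widehat\theta(w)-\theta(w)|=O_p\big(\omega(b,n^{-1/2})\big).$$
*This tends to zero under the conditions of Theorem 2(a) or 2(c).*

*(b) Under A2, the same error is $O_p(n^{-1/2}\ell_n^C)$ for some constant $C$.*

**Theorem 6** *Under A1–A3, for some constant $C$,*
$$\sup_{x\in[0,1]^d}|\widehat m(x)-m(x)|=O_p\big(n^{-\beta/(2\beta+d)}\ell_n^C\big).$$

The bounds in Theorems 5(b) and 6 are uniform over structures that share the constants in the assumptions and a positive lower bound on $\pi$.

REMARKS.

1. The exponent in Theorem 6 is the optimal one for uncensored regression (Stone 1982). Only the conditional mean has to be smooth in $x$. Other features of the distribution of $M$ may vary arbitrarily.

2. The difficulty in the light tail case is that the data control $S*\nu$ only on a half line. Lemma 2 bounds the unobserved part by a small multiple of the estimation error itself, so that it can be absorbed. This is why no power of $n$ is lost.

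3. When $|w|\le1$ and $|M|\le b$, conservative confidence sets follow by localization, as in Ignatiadis and Wager (2022). Let $c_n=\sqrt{32/(\varrho n)}$. Collect the values of $\theta$ given by (5) over all pairs on $[-b,b]$ with $\mu$ a probability measure, $\|\mu_w\|\le1$ and $|\widehat H_w*\mu-\widehat H*\mu_w|_b\le2c_n$. By Theorem 1, inequality (8) with $j=1$, and Markov's inequality, $(U,U_w)$ is such a pair with probability at least $1-\varrho$. This holds for every $n$ and every $F$.

### 5.3 A Lower Bound

Let $\mathcal P$ consist of the structures in which $X$ is uniform on $[0,1]^d$, $\varepsilon$ is standard normal, $0\le M\le1$, and $m$ lies in a given Hölder ball of order $\beta$ centered at zero. Let $x_0$ be an interior point, and let $\theta=\operatorname{cov}(X^{(1)},Y^*)$, where $X^{(1)}$ is the first regressor.

**Theorem 7** *There is $c>0$ such that, for all sequences of estimators $\widetilde m$ and $\widetilde\theta$,*
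$$\liminf_n\sup_{\mathcal P}\Pr\big(|\widetilde m(x_0)-m(x_0)|\ge n^{-\beta/(2\beta+d)}\ell_n^c\big)\ge\tfrac12,$$
$$\liminf_n\sup_{\mathcal P}\Pr\big(|\widetilde\theta-\theta|\ge n^{-1/2}\ell_n^c\big)\ge\tfrac12.$$

On $\mathcal P$, censoring or truncation therefore multiplies the minimax error by $\exp[\Theta(\log n/\log\log n)]$. Knowing $F$ can affect only the constant in this exponent.

## 6 Extensions and Conclusions

An independent additive error with a nonexceptional tail identifies the latent regression function under arbitrary bounded heterogeneity. Under A2 and A3, the cost of censoring or truncation is smaller than any power of $n$. The results have limits. The model does not contain general scale heteroscedasticity $\sigma(X)\varepsilon$. We have not derived limiting distributions, and $\ell_n^C$ may be large at practical sample sizes.

We close with the question of how heavy the tails of $M$ may be. For normal errors there is an exact answer.

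### 6.1 Heterogeneity With Normal Tails

Let $\mathcal M_\tau$ be the class of structures, with any error distribution, such that
$$\limsup_{|s|\to\infty}2s^{-2}\log Ee^{sM}\le\tau^2.$$

**Theorem 8** *Suppose the true structure lies in $\mathcal M_\tau$ and has a normal error with variance $\sigma^2>0$. If $\tau<\sigma$, then $m$ and the distribution of $X$ are identified within $\mathcal M_\tau$. If $\tau\ge\sigma$, $M$ is bounded and $X$ is nondegenerate, then $m$ is not identified within $\mathcal M_\tau$.*

PROOF. The first part is a one-sided version of the argument for Hardy's (1933) uncertainty principle. Fix $\tau<t<\sigma$, and take a second structure in $\mathcal M_\tau$ that generates the same data. For bounded $w$, the measure
$$B_w=\pi^{-1}F*U_w-\widetilde\pi^{-1}\widetilde F*\widetilde U_w$$
is supported on $(-\infty,0]$. With $\nu=U_w*\widetilde U-U*\widetilde U_w$, we have
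$$\pi^{-1}F*\nu=B_w*\widetilde U-B_1*\widetilde U_w.$$
For $s\ge0$, the transform of the right side is $O(e^{t^2s^2/2})$. Dividing by $L_F(s)$ gives $|L_\nu(s)|\le Ce^{-cs^2}$ for some $c>0$. Also $|L_\nu(z)|\le C\exp[t^2(\operatorname{Re}z)^2]$ for all complex $z$.

On the upper half plane define $\Phi(\zeta)=e^{it^2\zeta}L_\nu(\sqrt\zeta)$. It has exponential type, and is bounded on the real axis and the positive imaginary axis. By F2 it is bounded. It decays exponentially on the positive real axis, so by F3 it is zero. Thus $\nu=0$, and we conclude from (3).

For the second part, choose a set $A$ with $0<\Pr(X\in A)<1$. Put $\widetilde\varepsilon=0$ and $\widetilde M=Y^*-I(Y^*\le0,\,X\in A)$. This structure lies in $\mathcal M_\sigma$ and generates the same data. Its conditional mean is strictly lower on $A$ and unchanged elsewhere. ■

## A Appendix

We use four classical facts. Analytic functions on a quadrant or half plane are taken to be continuous up to the boundary.

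**F1.** The Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, if that is finite (Widder 1941, Chapter II).

**F2.** A function of exponential type on a quadrant that is bounded on the boundary is bounded. A bounded analytic function on a half plane is bounded by its boundary supremum (Titchmarsh 1939, Section 5.6).

**F3.** If $\Phi\not\equiv0$ is bounded and analytic on the right half plane, its positive zeros satisfy $\sum s_j/(1+s_j^2)<\infty$, and $\int(1+t^2)^{-1}\log|\Phi(it)|\,dt>-\infty$ (Garnett 1981, Chapter II).

**F4.** For two nonzero compactly supported signed measures, the upper endpoint of the support of their convolution is the sum of their upper endpoints (Hörmander 1983, Theorem 4.3.3).

### A.1 Main Results

Throughout, $C$ denotes a constant that may change from line to line. Let $M^\circ$ be the grid point nearest to $M$, and let $U_w^\circ$ be $U_w$ with $M^\circ$ in place of $M$. Define
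$$r^2=E(M-M^\circ)^2,\qquad\sigma_w^2=Ew^2(X),\qquad D_w=\sqrt n\,\big|\widehat H_w-\pi^{-1}S*U^\circ_w\big|_0,$$
and write $D$ for $D_w$ with $w=1$. In both parts of Theorem 5, $r=O(n^{-1/2})$.

LEMMA 1. *For every sample and every $w$ with $\sigma_w<\infty$,*
$$|\widehat a(w)-a(w)|+|\widehat\theta(w)-\theta(w)|\le(1+2b)(2+D)^2(D_w+\sigma_w)\,\omega(b,n^{-1/2})+\sigma_wr.$$

LEMMA 2. *In the light tail case there is $C$ such that, for all integers $k\ge C$ with $k^{1/p}\ge2b$,*
$$\omega(b,\eta)\le C^k\big[\eta+(b/k^{1/p})^k\big].$$

LEMMA 3. *In the heavy tail case there is $C$ such that, for all integers $k\ge2$ and all $T\ge\max(1,b)$,*
$$\omega(b,\eta)\le e^{Ck^3}T^{\alpha+1}\big[\eta+(4eb/T)^k\big].$$

LEMMA 4. *Let $\varphi$ be the standard normal density. For every large integer $k$ there is a signed measure $\nu$ on $[0,1]$ with*
$$\nu_0=0,\qquad\nu_1=1,\qquad\|\nu\|\le k^k/2,\qquad\int_0^\infty\frac{(\varphi*\nu)^2}{\varphi}\le e^{-k/2}.$$

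PROOF OF THEOREM 5. Since $S$ is Lipschitz,
$$D_w\le\sqrt n\,|\widehat H_w-H_w|_0+\sqrt n\,\sigma_wr/\pi. \tag{7}$$
For integers $j\ge1$, with $L^j$ norms taken over the sample,
$$\big\|\sqrt n\,|\widehat H_w-H_w|_0\big\|_{L^{2j}}\le4\sqrt{2j-1}\,\Big\|\frac1n\sum_iw^2(X_i)\Big\|_{L^j}^{1/2}. \tag{8}$$
To obtain (8), note that $\psi(Y-y)$ is an average of indicators $I(Y>y')$, so it suffices to treat these. Symmetrize, and order the observations by $Y_i$. The supremum is then at most the largest absolute partial sum of the $w(X_i)$ with random signs. The inequalities of Doob and Khintchine apply to it conditionally on the data.

Taking $j=1$ shows that $D$ and $D_w$ are $O_p(1)$. Also $\omega(b,\eta)\ge\eta$ for $\eta\le1$, by taking $\nu=\eta\delta_0$. So Lemma 1 bounds the error by $O_p[(1+2b)\,\omega(b,n^{-1/2})]$.

For (a) it remains to show that $\omega(b,\eta)\to0$ as $\eta\to0$. Otherwise, weak-* compactness of the unit ball of measures on $[-2b,2b]$ and continuity of $S$ give $\nu\ne0$ with $|S*\nu|_b=0$. By (2), this is impossible if $F$ is not exceptional. It is also excluded by the proof of Theorem 2(c).

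For (b) in the light tail case, let $\zeta=(1/p-\gamma)/2$ and $k=\lceil\log n/(\zeta\log\log n)\rceil$. For large $n$ we have $b/k^{1/p}\le(\log n)^{-\zeta}$, and so $(b/k^{1/p})^k\le1/n$. Lemma 2 gives
$$\omega(b,n^{-1/2})\le n^{-1/2}\ell_n^C. \tag{9}$$
In the heavy tail case, take $k=\lceil(\log n)^{1/4}\rceil$ and $T=4eb\exp[(\log n)^{3/4}]$. Lemma 3 gives the bound $n^{-1/2}\exp[C(\log n)^{3/4}]$, which implies (9). Powers of $\log n$ are absorbed in $\ell_n^C$. ■

PROOF OF THEOREM 6. Formula (6) uses $O(n)$ weights, each with $0\le w\le I(x\in J)$ for some cube $J$. For each of them $\sigma_w^2\le Ch^d$, and $\sum_iw^2(X_i)$ is at most a binomial variable with mean $O(nh^d)$. The $L^j$ norm of such a variable is $O(nh^d+j)$. Taking $j=\lceil\log n\rceil$ in (8) and using (7),
$$\max_wD_w=O_p\big(\sqrt{h^d\log n}\big).$$
By Lemma 1 and (9), all entries of $h^{-d}a(z_Jz_J')$ and $h^{-d}\theta(z_J)$ are estimated with uniform error $O_p[(nh^d)^{-1/2}\ell_n^C]$.

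Under A3 these entries are bounded, and the eigenvalues of $h^{-d}a(z_Jz_J')$ are bounded away from zero. So $\widehat m$ differs by the same order from its population version, the least squares projection of $m$ on $z_J$. That projection reproduces polynomials of degree less than $\beta$ and is a bounded operator in the supremum norm. By Taylor's theorem it is within $O(h^\beta)$ of $m$. The choice of $h$ gives the result. ■

PROOF OF THEOREM 7. Fix $0<c_0<\beta/(2\beta+d)$ and let $k=\lfloor c_0\log n/\log\log n\rfloor$, so that $k^k\le n^{c_0}$. Take $\nu$ from Lemma 4. For $|t|\le n^{-c_0}$,
$$Q_t=\tfrac12\delta_0+\frac{|\nu|}{2\|\nu\|}+t\nu$$
is a probability measure on $[0,1]$, and its mean exceeds that of $Q_0$ by $t$.

We have $\varphi*Q_0\ge\varphi/2$, so the censoring probability under $Q_0$ is at least $1/4$. The chi-squared divergence of the censored distribution under $Q_t$ from that under $Q_0$ is therefore at most
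$$2t^2\int_0^\infty\frac{(\varphi*\nu)^2}{\varphi}+4t^2\Big(\int_0^\infty\varphi*\nu\Big)^2\le4t^2e^{-k/2},$$
by the Cauchy–Schwarz inequality.

Let $M$ given $X=x$ have distribution $Q_{t(x)}$, where $\int t(x)\,dx=0$. Then $m(x)=t(x)$. Compare $t\equiv0$ with either of
$$t(x)=h^\beta K\Big(\frac{x-x_0}h\Big),\quad h=\Big(\frac{e^{k/4}}n\Big)^{1/(2\beta+d)};\qquad\qquad t(x)=\frac{e^{k/8}}{\sqrt n}\Big(x^{(1)}-\frac12\Big).$$
Here $K$ is smooth and compactly supported, has integral zero and $K(0)>0$, and is small enough for the Hölder constraint. For large $n$, both choices satisfy $|t|\le n^{-c_0}$ and give structures in $\mathcal P$.

In both cases the divergence per observation is $O(e^{-k/4}/n)$. So the total variation distance between censored samples of size $3n$ tends to zero. Since $\Pr(Y^*>0)\ge1/2$, such a sample contains a truncated sample of size $n$ with probability tending to one. The two hypotheses are thus asymptotically indistinguishable under either sampling scheme.

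The values of $m(x_0)$ differ by $K(0)h^\beta$ in the first case. The values of $\theta$ differ by $n^{-1/2}e^{k/8}/12$ in the second. For small $c>0$, each difference exceeds twice the corresponding threshold in the theorem, which proves the claim. ■

### A.2 Proofs of Lemmas

We need two elementary tools.

*Interpolation.* If $q(v)=\sum_{i\le k}q_iv^i$ and $v_l=\frac12+\frac l{2k}$ for $l=0,\ldots,k$, then
$$\sum_i|q_i|\le22^k\max_l|q(v_l)|. \tag{10}$$
Indeed, the absolute coefficients of the $l$th Lagrange polynomial sum to at most $2^k(2k)^k/[l!(k-l)!]$. Summing over $l$ gives $(8k)^k/k!\le(8e)^k$.

*One-sided smoothing.* Let $\kappa$ be the distribution of minus the sum of $k$ independent exponential variables with rate $R$. The distributional derivative of each exponential factor has total variation $2R$. So for $i\le k$, the $i$th derivative of $\kappa$ is a signed measure on $(-\infty,0]$ with total variation at most $(2R)^i$. For bounded continuous $G$ it follows that
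$$|(G*\kappa)^{(i)}(y)|\le(2R)^i\,|G|_y,\qquad0\le i\le k. \tag{11}$$

In the proofs of Lemmas 2 and 3, $\nu$ is any measure admitted in the definition of $\omega(b,\eta)$, and
$$\Delta=(4Rb)^k/k!\le(4eRb/k)^k.$$
By (11), $|S*\nu*\kappa|_b\le\eta$. The bounds in A2(a) hold for $S$ after changing the constants, and in the heavy tail case they then hold for all $y\ge1$.

PROOF OF LEMMA 1. Evaluate (4) at $(U^\circ,U_w^\circ)$. The population terms cancel, so the minimum is at most $Z/\sqrt n$, where $Z=D_w+(1+D)\sigma_w$. Hence
$$\|\widehat\mu_w\|\le Z,\qquad\sqrt n\,|\widehat H_w*\widehat\mu-\widehat H*\widehat\mu_w|_b\le Z.$$
Put $\nu=U_w^\circ*\widehat\mu-U^\circ*\widehat\mu_w$. Then $\|\nu\|\le2Z$ and, since $\pi\le1$,
$$\sqrt n\,|S*\nu|_b\le Z+D_w+DZ\le(2+D)Z.$$
Rescaling $\nu$ gives $|\nu_0|+|\nu_1|\le(2+D)Z\,\omega(b,n^{-1/2})$. Direct calculation shows that
$$a-\widehat a=\nu_0,\qquad\operatorname{cov}[w(X),M^\circ]-\widehat\theta=\nu_1-\nu_0\Big(EM^\circ+\int u\,d\widehat\mu\Big).$$
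Finally, $|\operatorname{cov}[w(X),M-M^\circ]|\le\sigma_wr$ and $Z\le(2+D)(D_w+\sigma_w)$. ■

PROOF OF LEMMA 2. Set
$$t=k^{1/p},\qquad C_0=3\exp(2^pc_2),\qquad A=\log(88C_0),\qquad R=Ak/t=At^{p-1}.$$
Take $k\ge2$ large enough that the tail bounds hold for $y\ge t$. Let $\rho=\nu*\kappa$, which is supported in $(-\infty,t]$, and let
$$N=\sum_{i<k}|\nu_i|(2R)^i/i!.$$
Since $2R\ge1$, we have $|\nu_0|+|\nu_1|\le N$.

*Step 1: $N$ controls $\rho$.* For continuous $G$ with $|G|\le1$, expand $u\mapsto\int G(u+v)\,d\kappa(v)$ about zero with a remainder of order $k$. Its $i$th derivative is at most $(2R)^i$ in absolute value. Integrating against $\nu$ gives
$$\|\rho\|\le N+\Delta. \tag{12}$$

*Step 2: the transform controls $N$.* For $s\in[R,2R]$, the polynomial $P(s)=\sum_{i<k}\nu_is^i/i!$ differs from $L_\nu(s)$ by at most $e^{4Rb}\Delta\le e^{2Ak}\Delta$. Applying (10) to $P(2Rv)$,
$$N\le22^k\Big[\max_{R\le s\le2R}|L_\nu(s)|+e^{2Ak}\Delta\Big]. \tag{13}$$

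*Step 3: bounding the transform.* Fix $s\in[R,2R]$ and let $W(s)=\int se^{sy}S(y)\,dy$, which is finite. By Fubini's theorem,
$$W(s)\,(1+s/R)^{-k}L_\nu(s)=\int_{-\infty}^\infty se^{sy}\,S*\rho(y)\,dy. \tag{14}$$
Choose a constant $B\ge2$ with $c_1B^{p-1}\ge2^{p+2}A$, and split the integral into three parts.

- On $y<t$ we have $|S*\rho|\le\|\rho\|$. This part is at most $\|\rho\|e^{st}$.
- On $t\le y\le Bt$ we have $|S*\rho|\le\eta$. This part is at most $\eta e^{2ABk}$.
- On $y>Bt$ we have $|S*\rho(y)|\le\|\rho\|S(y/2)\le\|\rho\|e^{-4Ry}$. This part is at most $\|\rho\|$.

On the left side of (14), $(1+s/R)^{-k}\ge3^{-k}$ and $W(s)\ge e^{2st}S(2t)\ge\exp(2st-2^pc_2k)$. Since $st\ge Ak$,
$$|L_\nu(s)|\le C_0^k\big[2e^{-Ak}\|\rho\|+e^{2ABk}\eta\big]. \tag{15}$$

*Step 4: absorption.* Substitute (12) and (15) into (13). The coefficient of $N$ on the right is
$$2(22C_0e^{-A})^k=2\cdot4^{-k}\le\tfrac12.$$
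Hence $N\le C^k(\eta+\Delta)$. Since $\Delta\le(4eAb/t)^k$, the lemma follows. ■

PROOF OF LEMMA 3. Set
$$c_3=3^{-\alpha}c_1/4,\qquad\Lambda=(2^kc_2/c_3)^{1/\alpha},\qquad K=2k(2k\Lambda)^kc_2/c_3,$$
so that $\Lambda\ge1$ and $\log K\le Ck^2$. Let $a_i=\nu_i/i!$ for $0\le i<k$. We may assume these are not all zero.

We first find a scale at which one coefficient dominates. The smallest index maximizing $|a_i|t^{-i}$ is nonincreasing in $t$ and takes at most $k$ values. It therefore has the same value $j$ at two consecutive points of $T,TK^2,\ldots,TK^{2k}$. Let $t$ be the geometric mean of these points, and put $N=|a_j|t^{-j}$. Comparing at $t/K$ and at $tK$ gives
$$|a_i|t^{-i}\le N/K\qquad(i\ne j). \tag{16}$$

Take $R=k/t$ and $G=S*\kappa$. Then $G\le S$, and Markov's inequality gives $G(t)\ge S(3t)/2\ge2c_3t^{-\alpha}$. The $j$th forward difference of $G$ at $t$, with step $\Lambda t$, therefore has absolute value at least
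$$2c_3t^{-\alpha}-2^kc_2(\Lambda t)^{-\alpha}=c_3t^{-\alpha}.$$
By the mean value theorem for differences, there is $y\ge t$ with $|G^{(j)}(y)|\ge c_3t^{-\alpha}(\Lambda t)^{-j}$. By (11), $|G^{(i)}(y)|\le c_2t^{-\alpha}(2k/t)^i$ for every $i<k$.

Taylor's theorem shows that $G*\nu(y)$ is within $\Delta$ of $\sum_{i<k}(-1)^ia_iG^{(i)}(y)$. Since $|G*\nu(y)|\le\eta$, (16) gives
$$\eta+\Delta\ge Nt^{-\alpha}\big[c_3\Lambda^{-k}-k(2k)^kc_2/K\big]=\tfrac12c_3\Lambda^{-k}t^{-\alpha}N.$$
To finish, use $|\nu_0|+|\nu_1|\le2tN$, $T\le t\le TK^{2k}$ and $\Delta\le(4eb/T)^k$. ■

PROOF OF LEMMA 4. We prescribe moments and expand in Hermite polynomials, a device used for example by Cai and Low (2011). Put $R=\sqrt{2k}$ and
$$P(s)=s(1-s/R)^k=\sum_ip_is^i/i!.$$
Then $p_0=0$, $p_1=1$ and $|p_i|\le(k+1)k^{k/2}$. Let $\nu$ be the signed measure on the $2k+1$ equally spaced points from $1/2$ to $1$ with $\nu_i=p_i$ for $0\le i\le2k$. Interpolating the signs of its masses and applying (10) with degree $2k$,
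$$\|\nu\|\le22^{2k}(k+1)k^{k/2}.$$
This is at most $k^k/2$ for large $k$.

Let $\mathrm{He}_i$ be the Hermite polynomials orthogonal under $\varphi$, with squared norms $i!$. Then
$$\varphi*\nu(y)/\varphi(y)=\sum_i\nu_i\mathrm{He}_i(y)/i!.$$
The terms with $i>2k$ have total squared norm at most $\|\nu\|^2/(2k)!\le(C/k)^k$ in $L^2(\varphi)$.

The remaining terms are the image of $P$ under the linear map $s^i\mapsto\mathrm{He}_i(y)$. This map sends $(s-R)^i$ to $\mathrm{He}_i(y-R)$. So these terms sum to
$$(-R)^{-k}\big[\mathrm{He}_{k+1}(y-R)+R\,\mathrm{He}_k(y-R)\big]. \tag{17}$$
Cramér's inequality gives $\mathrm{He}_i(x)^2\le2\,i!\,e^{x^2/2}$ (Abramowitz and Stegun 1964, 22.14.17). Also
$$\int_0^\infty e^{(y-R)^2/2}\varphi(y)\,dy=\frac{e^{R^2/2}}{R\sqrt{2\pi}}\le e^k.$$
The integral of the square of (17) against $\varphi$ over $(0,\infty)$ is therefore at most $Ck\cdot k!\,e^k(2k)^{-k}\le Ck^22^{-k}$. Since $\log2>1/2$, the two bounds give the result for large $k$. ■
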